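# The Cycle Complexity of Streaming-SGD with Kernels in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier learning (Yang et al., 2022) trains a periodic model by stochastic gradient descent (SGD) on samples taken in their order of arrival. Its authors suggest that a periodic kernel could replace their equally weighted harmonics. They also report that giving time to a network as a feature hardly helps. We determine what the arrival order costs kernel models of time under the squared loss. Learning rates may vary from sample to sample but may not depend on the labels. They are scaled so that rate 1 fits the current sample and rate 2 is the largest non-expansive one.

For a stationary periodic kernel with eigenvalues of order $j^{-2\beta}$, we count the cycles that one schedule needs to halve the parameter error of every noiseless single-harmonic target of frequency at most $N$, given unlimited samples per cycle. With rates at most 1, the answer is $\Theta(N^{2\beta-1})$ for $1/2<\beta<3/2$. With rates at most 2, it is $\Theta(N^{\beta})$ for every $\beta>1$, the square root of the condition number. Equally weighted harmonics need one cycle.

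We also treat fixed kernels that are twice continuously differentiable up to the diagonal, including the two-layer ReLU tangent kernel of a scalar time feature. With $\Gamma$ equally spaced noisy samples per cycle and targets in the unit ball of $H^1$, no non-expansive schedule improves the worst-case dynamic regret of plain online learning by more than a constant factor during the first $c\,\Gamma^{1/3}/\log\Gamma$ cycles.

## 1. Introduction

Recommender systems and federated models are updated on data whose distribution repeats every day or week. Such a system may see millions of samples in a cycle but only a few dozen cycles in total, and within a cycle the samples come sorted by phase. Yang et al. (2022) expand the model in $N$ harmonics of time and prove that streaming-SGD converges as the number of cycles grows. We ask how few cycles can suffice.

**Problem setup.** We take the period to be 1 and hold the non-temporal features fixed, so that the target $f$ is a function of time alone. The model is $f_\theta(t)=\langle\theta,\phi(t)\rangle$, where $\phi(t)$ lies in a Hilbert space $\mathcal H$ and depends only on the phase of $t$ in $(0,1]$. Its kernel is $k(t,s)=\langle\phi(t),\phi(s)\rangle$. Unless stated otherwise, $k(t,t)=1$.

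A *schedule* on $K$ cycles consists of times $0<t_1<\dots<t_n\le K$ and rates $\eta_i\ge0$, chosen without seeing the labels. The number $n$ is unrestricted. Streaming-SGD is

$$
\theta_0=0,\qquad \theta_i=\theta_{i-1}+\eta_i\big(y_i-f_{\theta_{i-1}}(t_i)\big)\phi(t_i). \tag{1}
$$

If $y_i=f_u(t_i)$, the final error is $u-\theta_n=Au$, where

$$
A=T_n\cdots T_1,\qquad T_i=I-\eta_i\phi(t_i)\phi(t_i)^\top . \tag{2}
$$

The factor $T_i$ is a projection at $\eta_i=1$, a reflection at $\eta_i=2$, and expansive beyond that.

**Motivation.** The proof of Theorem 8 in Yang et al. (2022) treats a whole cycle as one gradient step plus an error term. A cycle contains many updates, so better learning rates might extract far more from it. The question is most pressing for the weighted spaces proposed after their Theorem 6, in which high harmonics are badly conditioned. It also bears on their time-feature benchmark, whose performance was almost identical to that of online learning.

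### 1.1. Related Works

**Cyclic orders.** Eichner et al. (2019) prove a lower bound on the number of cycles that holds however long each cycle is. It concerns a time-independent model and an objective built for the purpose. Kim et al. (2025) construct hard finite sums for incremental gradient descent with a constant rate. Evron et al. (2022) study worst-case cyclic products of projections in continual regression. Our bounds concern a given kernel and realizable targets, and they range over all non-expansive schedules.

**Relaxation methods.** Iteration (1) is the relaxed Kaczmarz method. General estimates for it need a number of sweeps proportional to the condition number, up to logarithms (Oswald & Zhou, 2015). Here that number is $N^{2\beta}$. Over-relaxation reaches the square root for consistently ordered matrices (Young, 1954), a structure that dense kernel matrices lack. Schedules that accelerate gradient descent rely on expansive steps (Altschuler & Parrilo, 2025). Ours use none.

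**Kernels and spectral bias.** Full-gradient training of a wide ReLU network learns frequency $j$ in order $j^2$ steps (Basri et al., 2019). With independent inputs, one pass of kernel SGD can be statistically optimal (Dieuleveut & Bach, 2016). Neither result accounts for sorted inputs.

**Borrowed ideas.** Rapid projections along a slowly moving direction dissipate very little, as in the Zeno effect (Misra & Sudarshan, 1977). Our fastest schedule uses the resonant transfer of Rabi (1937). The approximate solution in Appendix C.2 is related to Glover's (1977) analysis of least-mean-squares filters with sinusoidal inputs.

### 1.2. Our Contributions

For kernel eigenvalues of order $j^{-2\beta}$, the number of cycles needed to resolve $N$ harmonics (Definition 2) has the following order.

| Decay | Rates in $[0,1]$ | Rates in $[0,2]$ |
|---|---|---|
| $1/2<\beta\le1$ | $\Theta(N^{2\beta-1})$ | between $N^{\beta-1/2}$ and $N^{2\beta-1}$ |
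| $1<\beta<3/2$ | $\Theta(N^{2\beta-1})$ | $\Theta(N^{\beta})$ |
| $\beta=3/2$ | $N^{2-o(1)}$ | $\Theta(N^{\beta})$ |
| $\beta>3/2$ | between $N^{\beta+1/2}$ and $N^{2\beta-1}$ | $\Theta(N^{\beta})$ |

Two entries are not tight. The main tool is that one cycle of streaming-SGD acts through a scalar online learner, which forces the singular values of its learning map to decay. The same fact gives a dynamic regret lower bound for time-feature kernels (Theorem 10).

## 2. Streaming-SGD in Weighted Hilbert Spaces

**A weighted Fourier model.** Write $e_j(t)=e^{2\pi\mathrm i jt}$ and $\langle x\rangle=1+|x|$. Let $\mathcal H$ be the real space of $v\in\ell^2(\mathbb Z)$ with $v_{-j}=\overline{v_j}$. For weights $\lambda_j=\lambda_{-j}\ge0$ summing to 1, set $\phi(t)_j=\sqrt{\lambda_j}\,e_{-j}(t)$. Then

$$
f_v=\sum_j\sqrt{\lambda_j}\,v_je_j,\qquad k(t,s)=\sum_j\lambda_je_j(t-s).
$$

Let $E_j\subset\mathcal H$ consist of the vectors supported on $\{j,-j\}$.

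**Assumption 1** (Polynomial weights). *For some $\beta>1/2$, $\lambda_j\asymp\langle j\rangle^{-2\beta}$.*

This covers periodic Sobolev and Matérn kernels. Constants in $\lesssim$ and $\asymp$ depend only on the kernel.

**Definition 2** (Cycle complexity). *A schedule resolves harmonic $j$ if $\|Au\|\le\frac12\|u\|$ for all $u\in E_j$. For $\bar\eta\in\{1,2\}$, let $K_{\bar\eta}(N)$ be the least number of cycles in a schedule that has rates in $[0,\bar\eta]$ and resolves all of $0,1,\dots,N$.*

**Example 1.** Three cases serve as points of comparison.

- Fourier learning uses $\lambda_j=1/(2N+1)$ for $|j|\le N$. The features at $2N+1$ equally spaced phases are orthonormal, so one cycle at rate 1 removes all error in these harmonics.
- Under Assumption 1, one non-expansive full-gradient step per cycle needs $\Theta(1/\lambda_N)=\Theta(N^{2\beta})$ cycles.
- If samples could be reordered, one cycle would suffice. After a small perturbation, every schedule is a reordering of a one-cycle schedule.

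**Time-feature models.** A network that receives $\mathrm{mod}(t,1)$ has a non-stationary tangent kernel, often with a kink on the diagonal. We describe such kernels by a condition of the type used by Sacks & Ylvisaker (1966).

**Assumption 3** (Time-feature kernel). *The kernel is $C^2$ on the closed triangle $0\le s\le t\le1$, and $k(t,t)>0$.*

The two-layer ReLU tangent kernel with input $(t,1)$ is proportional to

$$
\sqrt{(1+t^2)(1+s^2)}\,\big(2(\pi-\psi)\cos\psi+\sin\psi\big),\qquad \psi=|\arctan t-\arctan s|
$$

(Bietti & Mairal, 2019). It satisfies Assumption 3, as do the periodic Laplace and Gaussian kernels.

### 2.1. What One Cycle Can Learn

Below, $L^2$ and $H^1$ refer to $[0,1]$. For an operator $X$, the singular value $\sigma_n(X)$ is the infimum of its norm over subspaces of codimension less than $n$. The nuclear norm is $\|X\|_1=\sum_n\sigma_n(X)$.

**Definition 4** (Regular kernel). *A kernel with unit diagonal is regular if both of the following maps are bounded:*

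- *$D:\mathcal H\to L^2$, given by $Du=f_u'$;*
- *$B:L^2\to L^2$, defined on step functions by $B\mathbf 1_{[s,1]}=-\mathbf 1_{[s,1]}\,\partial_1k(\cdot,s)$.*

**Lemma 5.** *A kernel with unit diagonal is regular if it satisfies Assumption 3, or Assumption 1 with $\beta>1$.*

The proof is in Appendix A. For a one-cycle schedule, let $W:H^1\to\mathcal H$ send $f$ to the parameter that (1) produces from the labels $f(t_i)$.

**Lemma 6** (One cycle). *Let the kernel be regular. There is a constant $C$, depending only on upper bounds for $\|B\|$ and $\|D\|$, such that every one-cycle schedule with rates in $[0,2]$ has the following properties.*

*(i) $\|W\|\le C$, and $\sigma_{3J+3}(W)\le C\sigma_{J+1}(D)/J$ for all $J\ge1$.*

*(ii) Suppose $t_i=i/\Gamma$. Let $\Pi$ send an initial parameter to the $\Gamma$ predictions $f_{\theta_{i-1}}(t_i)$ made when all labels are zero. With the norm $\|z\|_\Gamma^2=\Gamma^{-1}\sum_iz_i^2$ on predictions, $\sigma_{2J+3}(\Pi)\le C/J$ for $1\le J\le\Gamma$.*

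The proof is in Appendix B. The running sum of the update coefficients behaves like a one-parameter online learner tracking a signal in $H^1$. If the signal and the tracking error vanish at $J+1$ equally spaced phases, both are small everywhere, whatever the rates and the number of samples.

## 3. Cycle Complexity of Streaming-SGD

### 3.1. Rates at Most One

**Theorem 7.** *Under Assumption 1, $K_1(N)\lesssim N^{2\beta-1}$. If $\beta<3/2$, then $K_1(N)\asymp N^{2\beta-1}$.*

The proof is in Appendix C. After a bounded initial stage, the optimal schedule uses many small steps whose size *increases* like $t^{1/(2\beta-1)}$. A cycle is then worth order $N$ gradient steps. For $\beta<3/2$, no schedule with rates at most 1 makes it worth more.

### 3.2. All Non-Expansive Rates

**Theorem 8.** *Under Assumption 1 with $\beta>1$, $K_2(N)\asymp N^{\beta}$.*

The proof is in Appendix D. The objective restricted to $N$ harmonics has condition number of order $N^{2\beta}$. Plain streaming-SGD therefore reaches the square root of the condition number, and it cannot go further.

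The construction works as follows. Two reflections at nearby times compose to a small rotation. Modulating the gaps between reflections at frequency $j$ slowly turns the error in harmonic $j$ toward $\phi(0)$. After order $j^{\beta-1}$ cycles it has arrived, and one step of rate 1 deletes it. The harmonics are removed in increasing order.

### 3.3. Discussions

**The remaining ranges.** Outside Theorems 7 and 8 we have the following lower bounds.

**Proposition 9.** *Let Assumption 1 hold and let $N\ge2$.*

*(i) For every $\beta>1/2$, $K_2(N)\gtrsim N^{\beta-1/2}$.*

*(ii) If $\beta=1$ and Assumption 3 holds, $K_2(N)\gtrsim N/\log N$.*

*(iii) If $\beta>3/2$, $K_1(N)\gtrsim N^{\beta+1/2}$. If $\beta=3/2$, $K_1(N)\ge c_\epsilon N^{2-\epsilon}$ for every $\epsilon>0$.*

The proof is in Appendix E. Together with the two theorems, it shows that rates above 1 give a polynomial gain for every $\beta>1$.

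**Noise, mini-batches and averaging.** Each lower bound above controls a linear functional of $A$, so it also holds for averages of schedules. This covers random label-independent schedules and averaged iterates. It covers mini-batches of consecutive samples too, because a step on the average gradient is the expectation of a step on a random member of the batch. With independent centered label noise, the mean iterate follows the noiseless recursion, so the bounds apply to the expected error. The constructions, in contrast, assume noiseless labels and place no limit on the number of updates per cycle.

## 4. Extension to Dynamic Regret

A model can predict well by tracking the current phase even if it retains little about the others. We therefore also study the error made before each update, which is the criterion in the experiments of Yang et al. (2022).

Let $\Gamma\ge2$, $t_i=i/\Gamma$ and $y_i=f(t_i)+z_i$, where the $z_i$ are independent with mean 0 and variance 1. Let $\mathcal F$ be the set of 1-periodic continuous functions with $\|f\|_{H^1}\le1$. The dynamic regret is

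$$
\mathrm{Reg}(f)=\sum_{i=1}^{K\Gamma}\mathbb E\big(f_{\theta_{i-1}}(t_i)-f(t_i)\big)^2 .
$$

**Theorem 10.** *Fix a kernel satisfying Assumption 3, not necessarily with unit diagonal. There is $c>0$, depending only on the kernel, with the following property. If $1\le K\le c\,\Gamma^{1/3}/\log\Gamma$, then for all deterministic rates $0\le\eta_i\le2/k(t_i,t_i)$,*

$$
\sup_{f\in\mathcal F}\mathrm{Reg}(f)\ge c\,K\,\Gamma^{1/3}.
$$

The proof is in Appendix F, along with two standard upper bounds for this range of $K$. Online learning of a single scalar, with no time input, has regret $O(K\Gamma^{1/3})$. The pluralistic approach has regret $O((K\Gamma)^{1/3}\log(K\Gamma))$.

Periodicity thus offers a gain of $K^{2/3}$ up to a logarithm, and the time feature captures at most a constant factor of it. This agrees with the behavior of the time-feature benchmark. The theorem concerns a fixed kernel, so it does not cover feature learning or a bandwidth that changes with $\Gamma$.

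## 5. Conclusion and Discussions

For streaming-SGD on sorted data, the weights given to the harmonics determine how many cycles are needed. Equal weights allow one cycle. Polynomially decaying weights force polynomially many under every non-expansive label-independent schedule, however dense the stream is.

The exponents of $K_2$ for $\beta<1$ and of $K_1$ for $\beta>3/2$ remain open, as does that of $K_2$ at $\beta=1$ without Assumption 3. Our lower bounds do not address momentum, preconditioning, expansive steps or rates that adapt to the labels.

# Appendix

We abbreviate $\phi_i=\phi(t_i)$ and $\iota u=f_u$. For one cycle, $I-A=W\iota$ whenever $\iota$ maps into $H^1$.

## A. Proof of Lemma 5

**Time-feature kernels.** Partition $[0,1]$ uniformly with mesh $h$. The Gram matrix of the increments of $\phi$ has diagonal entries $O(h)$ and other entries $O(h^2)$, so its norm is $O(h)$. The piecewise linear interpolants of $f_u$ therefore have derivatives of $L^2$ norm $O(\|u\|)$. They converge uniformly to $f_u$, so $D$ is bounded.

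The formula

$$
Bm(t)=-\partial_1k(t,t)\,m(t)+\int_0^t\partial_1\partial_2k(t,s)\,m(s)\,ds
$$

holds for $m=\mathbf 1_{[s,1]}$, with derivatives taken from inside the triangle. Hence $B$ is bounded.

**Polynomial weights with $\beta>1$.** The operator $D$ is diagonal in the Fourier basis, and $\sigma_n(D)\lesssim n^{1-\beta}$. Put $\delta=\min\{\beta-1,1/2\}$, so that $l^2\lambda_l\lesssim\langle l\rangle^{-2\delta}$. Splitting the sum at $|l|=|x|/2$ and $|l|=2|x|$ gives

$$
\sum_l\frac{l^2\lambda_l}{\langle l-x\rangle}\lesssim\langle x\rangle^{-2\delta}\log(2+|x|)\lesssim\langle x\rangle^{-\delta}\qquad(x\in\mathbb R). \tag{3}
$$

By Hölder's inequality, the part of this sum with $|l|>L$ tends to 0 uniformly in $x$.

Define the *truncated kernel* $k_L$ by moving all weights with $|l|>L$ to $l=0$. Its operator is

$$
B_Lm(t)=\sum_{|l|\le L}4\pi^2l^2\lambda_l\int_0^te_l(t-s)\,m(s)\,ds .
$$

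This is a restricted convolution on the line, and the Fourier transform of $e_l\mathbf 1_{[0,1]}$ at $x$ is $O(1/\langle l-x\rangle)$. By Plancherel's theorem and (3), the $B_L$ are uniformly bounded and Cauchy in operator norm. Their limit agrees with $B$ on step functions, since $\partial_1k_L(\cdot,s)\to\partial_1k(\cdot,s)$ in $L^2$. This proves the lemma. ∎

We record a further consequence. By (3), $\|B_Le_n\|+\|D_L^*e_n\|\lesssim\langle n\rangle^{-\delta}$. Therefore, uniformly in $L$,

$$
\|B_Lm\|+\|D_L^*m\|\lesssim[m],\qquad\text{where } [m]:=\sum_n|\widehat m(n)|\,\langle n\rangle^{-\delta}. \tag{4}
$$

## B. Proof of Lemma 6

**The scalar learner.** Write $\theta_i-\theta_{i-1}=\alpha_i\phi_i$ and define

$$
m(t)=\sum_{t_i\le t}\alpha_i,\qquad g(t)=f(t)+\sum_{t_i\le t}\alpha_i\big(1-k(t,t_i)\big),\qquad r=g-m .
$$

All three depend linearly on $f$, and $r(t)$ is the residual of the current model at the current time. The function $g$ is absolutely continuous, with

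$$
g(0)=f(0),\qquad g'=f'+Bm .
$$

The update (1) reads $m(t_i)=m(t_i^-)+\eta_i\big(g(t_i)-m(t_i^-)\big)$. Summation by parts gives

$$
Wf=m(1)\phi(1)-D^*m. \tag{5}
$$

Between updates $r'=g'$, and an update multiplies $r$ by $1-\eta_i\in[-1,1]$. Hence, for $a<t$,

$$
|r(t)|,\ |r(t^-)|\le|r(a)|+\int_a^t|g'|. \tag{6}
$$

**A uniform bound.** The restriction of $Bm$ to $[0,t]$ depends only on that of $m$. So (6) with $a=0$ yields

$$
|m(t)|\le2|f(0)|+2\|f'\|+2\|B\|\Big(\int_0^tm^2\Big)^{1/2}.
$$

Squaring and applying Gronwall's inequality, we obtain $\|m\|_\infty+\|g'\|\le C\|f\|_{H^1}$. By (5), $\|W\|\le C$.

**Singular values.** Require $g(a)=m(a)=0$ for $a=0,1/J,\dots,1$. These are at most $2J+2$ linear conditions on $f$. On each interval $I=(a,a+1/J]$, both $|g|$ and $|r|$ are then at most $\int_I|g'|$. By Cauchy–Schwarz,

$$
\|m\|\le2\|g'\|/J\le C\|f\|_{H^1}/J .
$$

Also $m(1)=0$, so $Wf=-D^*m$. Imposing $J$ more conditions on $m$ proves (i).

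For (ii), the predictions from an initial parameter $\theta$ are the numbers $-r(t_i^-)$ for $f=-f_\theta$. Each interval $I$ contains at most $2\Gamma/J$ sample times. Under the same $2J+2$ conditions, (6) gives $\|\Pi\theta\|_\Gamma^2\le2\|g'\|^2/J^2\le C\|\theta\|^2/J^2$. ∎

## C. Proof of Theorem 7

### C.1. Lower Bound

**Reduction to one cycle.** Let $Q$ project onto the harmonics $N/2<j\le N$. Its rank is at least $N$. Write $A=A_K\cdots A_1$, with one contraction for each cycle. Then $I-A=\sum_pA_K\cdots A_{p+1}(I-A_p)$. If harmonic $j$ is resolved, then $\langle u,(I-A)u\rangle\ge1/2$ for each unit $u\in E_j$. A schedule that resolves $0,\dots,N$ therefore satisfies

$$
\frac N2\le\operatorname{tr}Q(I-A)Q\le\sum_{p=1}^K\|(I-A_p)Q\|_1. \tag{7}
$$

For the rest of this subsection, $A=T_n\cdots T_1$ is a single cycle. Put $q_i=\eta_iT_n\cdots T_{i+1}\phi_i$, so that $I-A=\sum_iq_i\phi_i^\top$. If $w\in\mathcal H$ satisfies $f_w=1$ on $[t_a,t_b]$, telescoping gives

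$$
q_a+\dots+q_b=T_n\cdots T_{b+1}(I-T_b\cdots T_a)\,w. \tag{8}
$$

Taking $f_w\equiv1$ bounds all such sums by $2\lambda_0^{-1/2}$.

**Summation over arcs.** Suppose that, for some $\nu\in[0,1]$,

$$
\|q_a+\dots+q_b\|\lesssim(t_{b+1}-t_a)^\nu\qquad\text{whenever }a\le b<n. \tag{9}
$$

Split the cycle into $N$ equal arcs. We have $\|Q\phi\|\lesssim N^{1/2-\beta}$ and $\|(Q\phi)'\|\lesssim N^{3/2-\beta}$. If an arc contains the indices $a,\dots,b$, Abel summation gives

$$
\Big\|\sum_{i=a}^bq_i(Q\phi_i)^\top\Big\|_1\lesssim N^{1/2-\beta}\max_{a\le i\le b}\|q_a+\dots+q_i\| .
$$

For the last nonempty arc, the maximum is $O(1)$. For the others, the intervals $[t_a,t_{b+1})$ are disjoint, so (9) and concavity bound the sum of the maxima by $O(N^{1-\nu})$. Thus $\|(I-A)Q\|_1\lesssim N^{3/2-\beta-\nu}$, and (7) yields

$$
K\gtrsim N^{\beta+\nu-1/2}. \tag{10}
$$

**Rates at most one.** The quantity $\|(I-A)Q\|_1$ is convex in each $\eta_i$. To bound it over $[0,1]^n$, we may take every rate to be 0 or 1 and then discard the zeros.

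Suppose $f_w=1$ on $[t_a,t_{b+1}]$. For every index $i$ in this interval, $\|T_iw\|^2=\|w\|^2-1=\|w-\phi_a\|^2$. By (8),

$$
\|q_a+\dots+q_b\|\le\|T_{b+1}w\|+\|T_aw\|=2\|w-\phi_a\|. \tag{11}
$$

It remains to choose $w$. By stationarity, take the interval to be $[0,h]$. If $h>1/4$, use $f_w\equiv1$. Otherwise let

$$
F=1-\sum_{|j|\le1/h}\lambda_je_j .
$$

For $\beta<3/2$ we have $F(0)\lesssim h^{2\beta-1}$, $F'(0)=0$ and $\|F''\|_\infty\lesssim h^{2\beta-3}$. Let $\chi$ be a rescaled smooth cutoff that equals 1 on $[0,h]$ and is supported in $[-h,2h]$. Then

$$
\|\chi F\|^2+h^4\|(\chi F)''\|^2\lesssim h^{4\beta-1}.
$$

Since $1/\lambda_j\lesssim h^{-2\beta}(1+h^4j^4)$, the parameter representing $\chi F$ has squared norm $O(h^{2\beta-1})$. Define $w$ by

$$
f_w=k(\cdot,0)+\chi F-\sum_{|j|>1/h}\lambda_je_j .
$$

This function equals 1 on $[0,h]$. The parameter representing the last sum has squared norm $\sum_{|j|>1/h}\lambda_j\lesssim h^{2\beta-1}$. So $\|w-\phi(0)\|\lesssim h^{\beta-1/2}$.

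By (11), condition (9) holds with $\nu=\beta-1/2$, and (10) gives $K_1(N)\gtrsim N^{2\beta-1}$. ∎

### C.2. Upper Bound

For continuous $\gamma\ge0$, the schedules $t_i=i/\Gamma$, $\eta_i=\gamma(t_i)/\Gamma$ converge in operator norm, as $\Gamma\to\infty$, to the contractive flow

$$
v'=-\gamma(t)\,f_v(t)\,\phi(t). \tag{12}
$$

**An initial stage.** Let $\Lambda=\int_0^1\phi\phi^\top=\operatorname{diag}(\lambda_j)$. Given a constant $j_0$, choose $\tau$ with $e^{-\tau\lambda_j}\le1/4$ for all $0\le j\le j_0$. With $\gamma=\tau/K_0$, one cycle of (12) equals $I-\tau\Lambda/K_0+O(\tau^2/K_0^2)$. For a large constant $K_0$, some schedule on $K_0$ cycles with rates at most 1 is therefore within $1/8$ of $e^{-\tau\Lambda}$.

The operator $e^{-\tau\Lambda}$ only rescales each $E_j$. It thus suffices to follow this stage by a limit of schedules that satisfies

$$
\|Au\|\le\tfrac14\|u\|\qquad\text{for }u\in E_j,\ j_0<j\le N. \tag{13}
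$$

**The main stage.** Take $\gamma(t)=(t/C_0)^{1/(2\beta-1)}$, which reaches the value $j$ at time $\tau_j=C_0j^{2\beta-1}$. Work in complex $\ell^2$, with unit vectors $\varepsilon_j$. Fix $j$ and define

$$
z(t)=\sum_{l\ne j}\frac{\sqrt{\lambda_l}\,e_{j-l}(t)}{2\pi\mathrm i(j-l)}\,\varepsilon_l,\qquad h_j=\sum_{l\ne j}\frac{\lambda_l}{2\pi(j-l)} .
$$

Then $z'=e_j\phi-\sqrt{\lambda_j}\,\varepsilon_j$ and $f_{z(t)}(t)=-\mathrm ih_je_j(t)$. Splitting the sums at $|l-j|=j/2$ gives $|h_j|\lesssim1/j$ and $\|z\|\lesssim j^{-1}+j^{-\beta}$.

Set $\tilde v=a\varepsilon_j-bz$, where

$$
b=\frac{\gamma\sqrt{\lambda_j}\,a}{1-\mathrm i\gamma h_j},\qquad a'=-\sqrt{\lambda_j}\,b,\qquad a(0)=1 .
$$

Then $\tilde v(0)=\varepsilon_j$ and $\gamma f_{\tilde v}=be_j$. Substitution shows that $\tilde v$ solves (12) up to the defect $-b'z$.

On $[0,\tau_j]$ we have $|\gamma h_j|\lesssim1$. Hence $a'=-\mu a$ with $\operatorname{Re}\mu\asymp|\mu|\asymp\gamma\lambda_j$. It follows that

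$$
\int_0^{\tau_j}|a'|\lesssim1,\qquad |a(\tau_j)|\le e^{-cC_0}.
$$

The map $\gamma\mapsto\gamma/(1-\mathrm i\gamma h_j)$ is 1-Lipschitz, so $|b(\tau_j)|+\int_0^{\tau_j}|b'|\lesssim j\sqrt{\lambda_j}$. Because the flow is contractive, Duhamel's formula shows that the true solution from $\varepsilon_j$ obeys

$$
\|v(\tau_j)\|\le e^{-cC_0}+O(j^{-\beta}+j^{1-2\beta}).
$$

Its norm cannot grow afterwards. The same bound holds for $\varepsilon_{-j}$ by conjugation. For large constants $C_0$ and $j_0$, we obtain (13) after $\lceil\tau_N\rceil$ cycles. ∎

## D. Proof of Theorem 8

### D.1. Lower Bound

By Lemmas 5 and 6, each cycle has $\|W\|_1\lesssim1+\sum_JJ^{-\beta}\lesssim1$. The map $\iota Q:\mathcal H\to H^1$ has norm $O(N^{1-\beta})$. So $\|(I-A_p)Q\|_1\lesssim N^{1-\beta}$, and (7) gives $K\gtrsim N^\beta$. ∎

### D.2. Upper Bound

We use the initial stage of Appendix C.2 and then establish (13).

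**Step 1: truncating the kernel.** Run the same one-cycle schedule on the same $f$ with the kernels $k$ and $k_L$. In the notation of Appendix B, $m-m_L$ is the output of the scalar learner on the input $g-g_L$. This input vanishes at 0 and has derivative $B(m-m_L)+(B-B_L)m_L$. The Gronwall argument gives

$$
\|m-m_L\|_\infty\lesssim\|B-B_L\|\,\|f\|_{H^1}.
$$

Moreover $D_L\to D$, $\iota_L\to\iota$ and $\phi_L(1)\to\phi(1)$ in norm. By (5), the one-cycle error operators converge in norm, *uniformly over schedules*.

It therefore suffices to prove (13) for $k_L$ with $L\ge N$, using a number of cycles that does not depend on $L$. We drop the subscript $L$. The curve $\phi$ is now smooth, and all estimates below are uniform in $L$ and $N$.

**Step 2: reflections generate rotations.** Let $\Omega=\phi'\phi^\top-\phi\phi'^\top$. Since $\langle\phi,\phi'\rangle=0$, reflections at times $t$ and $t+h$ compose to $I+2h\Omega(t)+O(h^2)$.

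Let $\xi$ be smooth with $|\xi|<1$. In each interval of a grid of mesh $h$, place two reflections at distance $(1+\xi)h/2$ from each other. As $h\to0$, these schedules converge in operator norm to the orthogonal flow

$$
v'=(1+\xi)\,\Omega v. \tag{14}
$$

Let $U$ be its map over one cycle, and let $P=I-\phi(0)\phi(0)^\top$.

We will use one calculation twice. Suppose that a curve $y$, a constant vector $d$ and scalar functions $m,g,b$ satisfy

$$
y'=m\phi'-d,\qquad g=\langle\phi,y\rangle,\qquad b'=-\xi g',\qquad m=g+\xi b .
$$

Put $v=y-(g-b)\phi$. Then

$$
v'=(1+\xi)(b\phi'-g'\phi)-d,\qquad\langle\phi,v\rangle=b,\qquad\langle\phi',v\rangle=g'+f_d .
$$

Consequently

$$
v'-(1+\xi)\Omega v=-d+(1+\xi)f_d\,\phi. \tag{15}
$$

**Step 3: one cycle of the flow.** Given $u$, let $f=f_u$ and solve the linear Volterra system

$$
g'=f'+Bm,\quad g(0)=f(0),\qquad b'=-\xi g',\quad b(0)=0,\qquad m=g+\xi b .
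$$

For $y=u+\int_0^tm\phi'$, differentiation shows that $\langle\phi,y\rangle=g$. By (15) with $d=0$,

$$
UPu=P(u+D^*m)+b(1)\phi(0).
$$

Let $m_0=f-\xi\int_0^t\xi f'$. Then $|m-m_0|(t)\le2\int_0^t|Bm|$, and Gronwall's inequality gives $\|m-m_0\|_\infty\lesssim\|Bm_0\|$. Therefore

$$
UPu=Pu-\Big(\int_0^1\xi f'\Big)\phi(0)+O\big(\|Bm_0\|+\|D^*m_0\|\big). \tag{16}
$$

**Step 4: the control for harmonic $l$.** Write $\omega_l=l^{1-\beta}$. The notation $o(\cdot)$ refers to $l\to\infty$. Let $\xi_0$ be $\frac12\cos2\pi lt$ or $\frac12\sin2\pi lt$, and put $d=D^*\xi_0$. Then $d\in E_l$ and $\|d\|\asymp\omega_l$. The two choices of $\xi_0$ give orthogonal vectors $d$.

Define

$$
\rho=\sum_{n\ne l}\frac{n\lambda_n}{n-l},\qquad b_*=\sqrt{1-\rho(1-\rho)\xi_0^2},\qquad\xi=\frac{(1-\rho)\,\xi_0}{b_*}.
$$

Since $l\rho=l\lambda_l+\sum_{n\ne l}n^2\lambda_n/(n-l)$, (3) gives $|\rho|\lesssim l^{-1-\delta}$. For large $l$, we thus have $|\xi|<1$ and $\|\xi-\xi_0\|_\infty\lesssim l^{-1-\delta}$.

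Let $y_*$ be the periodic antiderivative of $\xi_0\phi'-d$ with mean zero. If $\xi_0$ is replaced by $e_l$, the corresponding antiderivative has coordinates $n\sqrt{\lambda_n}\,e_{l-n}/(n-l)$ for $n\ne l$, and 0 for $n=l$. Combining the frequencies $l$ and $-l$ and using (3), we get

$$
\langle\phi,y_*\rangle=\rho\,\xi_0,\qquad\sup_t\|y_*\|=o(1).
$$

The hypotheses of (15) now hold with $y=y_*$, $m=\xi_0$, $g=\rho\xi_0$ and $b=b_*$. The resulting curve $v$ is periodic, and $w:=v(0)=\phi(0)+o(1)$.

The flow over any part of a cycle is a limit of one-cycle schedules. By Lemma 6, it moves $d$ by $O(\|f_d\|_{H^1})=O(\omega_l^2)$. Also $\|f_d\|_\infty=O(\omega_l^2)$. Duhamel's formula applied to (15) yields

$$
Uw=w+d+O(\omega_l^2)=w+Pd+o(\omega_l). \tag{17}
$$

Next let $u\in E_j$ be a unit vector with $j\ge l$. Replacing $\xi$ by $\xi_0$ in $m_0$ and in $\int_0^1\xi f'$ costs $O(\omega_jl^{-1-\delta})$ in (16). After this replacement the integral equals $\langle d,u\rangle$, and we can apply (4).

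- *Case $j=l$.* The function $m_0$ is $-\langle d,u\rangle\,t\,\xi_0(t)$ plus boundedly many exponentials with coefficients $O(\omega_l/l)$. The Fourier coefficients of $te_{\pm l}(t)$ are $O(1/\langle n\mp l\rangle)$. Hence $[m_0]\lesssim\omega_ll^{-\delta}\log l$, and

$$
UPu=Pu-\langle d,u\rangle\,w+o(\omega_l). \tag{18}
$$

- *Case $j>l$.* Here $\langle d,u\rangle=0$. The function $m_0$ has only the frequencies $\pm j$, $\pm l$ and $\pm(j\pm2l)$, with coefficients $O(\omega_j/(j-l))$. Hence

$$
\|UPu-Pu\|\lesssim\omega_j\Big(\frac{l^{-\delta}+\langle j-2l\rangle^{-\delta}}{j-l}+l^{-1-\delta}\Big). \tag{19}
$$

**Step 5: a stage removes its own harmonic.** On $\mathbb R\oplus E_l$, define

$$
\Xi(a,u)=aw+Pu,\qquad Z(a,u)=(-\langle d,u\rangle,\ ad).
$$

The operator $Z$ is skew-symmetric with norm $\|d\|$. By (17) and (18), $U\Xi=\Xi e^{Z}+o(\omega_l)$.

Take $M=\lceil\pi/(2\|d\|)\rceil\asymp1/\omega_l$. Since $U$ and $e^Z$ are orthogonal, $U^M\Xi=\Xi e^{MZ}+o(1)$. Up to $o(1)$, the map $e^{MZ}$ is a quarter turn in the plane of $(1,0)$ and $(0,d)$. Also $Pw=o(1)$. Therefore, for unit $u\in E_l$,

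$$
PU^MPu=P\Big(u-\frac{\langle d,u\rangle}{\|d\|^2}\,d\Big)+o(1).
$$

The final factor $P$ is a single update of rate 1 at the end of a cycle.

*Stage $l$* applies $PU^M$ first with the cosine control and then with the sine control. It lasts $O(l^{\beta-1})$ cycles, and it maps $Pu$ to a vector of norm $o(1)$ for every unit $u\in E_l$.

**Step 6: concatenation.** Run the stages $l=j_0+1,\dots,N$ in increasing order. This takes $O(N^\beta)$ cycles, independently of $L$.

Fix a unit $u\in E_j$ with $j_0<j\le N$. We have $\|u-Pu\|\lesssim j^{-\beta}$. All the maps involved are contractions, and $\omega_j/\omega_l\le1$ for $l<j$. By (19), the stages before $j$ together move $Pu$ by at most a constant times

$$
\sum_{j_0<l<j}\Big(\frac{l^{-\delta}+\langle j-2l\rangle^{-\delta}}{j-l}+l^{-1-\delta}\Big)\lesssim j^{-\delta}\log j+j_0^{-\delta}.
$$

Stage $j$ sends $Pu$ to a vector whose norm tends to 0 as $j\to\infty$, and later stages cannot increase the norm. A sufficiently large constant $j_0$ gives (13). ∎

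## E. Proof of Proposition 9

For (i), identity (8) with $f_w\equiv1$ gives (9) with $\nu=0$ for all rates in $[0,2]$. Apply (10).

For (ii), Lemma 6 gives $\sigma_n(W)\lesssim1/n$, and $\|\iota Q\|\lesssim1$. Since $Q$ has rank at most $2N$, we get $\|(I-A_p)Q\|_1\lesssim\log N$. Apply (7).

For (iii), reduce to projections as in Appendix C.1. If $\beta>3/2$, then $\phi$ is Lipschitz, and for $i<n$,

$$
\|q_i\|\le\|T_{i+1}\phi_i\|\le\|\phi_i-\phi_{i+1}\| .
$$

So (9) holds with $\nu=1$. If $\beta=3/2$, the construction of $w$ has $\|F''\|_\infty\lesssim\log(1/h)$ and gives $\|w-\phi(0)\|\lesssim h\log(1/h)$. So (9) holds for every $\nu<1$. In both cases, apply (10). ∎

## F. Proof of Theorem 10

**Normalization.** Divide features and labels by $\sqrt{k(t,t)}$ and multiply rates by $k(t,t)$. This leaves the iterates unchanged and preserves Assumption 3. Multiplication by $k(t,t)^{\pm1/2}$ is bounded on $H^1$ and in $\|\cdot\|_\Gamma$. By Lemma 6, every cycle of the original model therefore has $\sigma_n(W)\lesssim1/n$, and $\sigma_n(\Pi)\lesssim1/n$ for $5\le n\le\Gamma$.

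**Random targets.** Taking $c$ small forces $\Gamma$ to be large. Let $N$ be the largest multiple of 8 with $41N^3\le\Gamma$. Let $V$ be the span of $\sqrt2\cos2\pi jt$ for $1\le j\le N$, with the $L^2$ norm. Sampling at the $\Gamma$ phases is an isometry $S:V\to(\mathbb R^\Gamma,\|\cdot\|_\Gamma)$.

Draw $f\in V$ with independent, uniformly random coefficients $\pm\Gamma^{-1/2}$ in this basis. Every such $f$ lies in $\mathcal F$.

**The contribution of earlier cycles.** Fix one of the $K$ cycles. Its predictions are $\Pi\theta+Ry$, where $\theta$ is its initial parameter, $y$ is its label vector, and $R$ is a deterministic matrix.

Given $f$, the mean of $\theta$ is $Gf$, where $G$ is a sum of at most $K$ one-cycle maps $W$, each followed by a contraction. Since $\|f\|_{H^1}\lesssim N\|f\|$ on $V$, we have $\|G|_V\|_1\lesssim KN\log N$. Hence $\sigma_{N/8}(G|_V)\lesssim K\log N$. For $X=\Pi G|_V$, it follows that

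$$
\sigma_{N/4}(X)\le\sigma_{N/8}(\Pi)\,\sigma_{N/8}(G|_V)\lesssim\frac{K\log N}{N}.
$$

This is at most $1/2$ when $c$ is small. On a subspace of dimension at least $3N/4$ we then have $\|(S-X)f\|_\Gamma\ge\|f\|/2$. Thus $\|S-X\|_{\mathrm{HS}}^2\ge3N/16$.

**Bias and variance.** The noise of the current cycle is independent of $\theta$ and $f$. Averaged over $f$, the regret of this cycle is therefore at least

$$
\|S-X-RS\|_{\mathrm{HS}}^2+\|R\|_{\mathrm{HS}}^2\ \ge\ \tfrac12\|S-X\|_{\mathrm{HS}}^2\ \ge\ \frac{3N}{32},
$$

where we used $\|RS\|_{\mathrm{HS}}\le\|R\|_{\mathrm{HS}}$. Summing over the cycles, some choice of signs has regret at least $3KN/32\gtrsim K\Gamma^{1/3}$. ∎

**The two comparison bounds.** For online learning of a scalar, take $\eta_i=\max\{1/i,\eta\}$ with $\eta=\Gamma^{-2/3}$. The variances sum to $O(\log\Gamma+K\Gamma\eta)$. After the first step, the bias is dominated by the convolution of $|f(t_{i+1})-f(t_i)|$ with $(1-\eta)^i$. The squared increments sum to at most $K/\Gamma$, so the squared biases sum to $O(1+K/(\Gamma\eta^2))$. The regret is $O(K\Gamma^{1/3})$.

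For the pluralistic approach, keep a running mean in each of $J=\lceil(K\Gamma)^{1/3}\rceil$ equal phase bins. The squared biases sum to $O(J+K\Gamma/J^2)$ and the variances to $O(J\log(K\Gamma))$. The regret is $O((K\Gamma)^{1/3}\log(K\Gamma))$.
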